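# A direct proof of the corrected convergence theorem for the generalized viscosity explicit rule in *q*-uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khuangsatung and Sunthrayuth stated a strong convergence theorem for a viscosity explicit rule applied to a sequence of strict pseudo-contractions in a uniformly convex and $q$-uniformly smooth Banach space. Their proof tacitly assumes that the relaxation parameters $\theta_n$ have a positive limit, and the statement as printed is false. We give a short, self-contained proof under that assumption and, more generally, whenever the viscosity weights satisfy $\alpha_n/\theta_n\to0$. The proof applies a single generalized limit, built from the weights $\alpha_n$, to the iterates. It uses no implicit approximating curve, no subsequence lemma, no division into cases, and no uniform convexity. We also determine exactly for which parameter sequences the printed statement holds.

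**Keywords:** Strict pseudo-contraction; Viscosity approximation; Generalized limit; Strong convergence; Sunny nonexpansive retraction

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real $q$-uniformly smooth Banach space $E$, where $1<q\le2$, and $\kappa_q$ is the smoothness constant of $E$ (see Section 2). For $x\in E$, we write $j_q(x)$ for the unique element of $E^*$ with
$$\langle x,j_q(x)\rangle=\|x\|^q,\qquad \|j_q(x)\|=\|x\|^{q-1}.$$
The set of fixed points of a mapping $T$ is $F(T)$. A $\rho$-*contraction* is a mapping with Lipschitz constant $\rho\in(0,1)$, and a *nonexpansive* mapping is one with Lipschitz constant $1$. Given $\lambda>0$, we call $T:C\to C$ a $\lambda$-*strict pseudo-contraction* if $A=I-T$ satisfies
$$\langle Ax-Ay,j_q(x-y)\rangle\ge\lambda\|Ax-Ay\|^q,\qquad x,y\in C.\tag{1}$$

Moudafi's viscosity method [1] uses a contraction $f$ to select a fixed point of a nonexpansive mapping $T$. In Hilbert spaces, Xu, Alghamdi and Shahzad [2] combined it with the implicit midpoint rule, and Ke and Ma [3] studied the more general scheme
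$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T\big(t_nx_n+(1-t_n)x_{n+1}\big).$$
Marino, Scardamaglia and Zaccone [4] made this scheme explicit by putting a predictor in place of $x_{n+1}$ on the right.

In 2018, Khuangsatung and Sunthrayuth [5] carried the explicit rule over to $\lambda$-strict pseudo-contractions $T_n:C\to C$ with $\Omega:=\bigcap_nF(T_n)\neq\emptyset$. They set
$$S_n=(1-\theta_n)I+\theta_nT_n,\qquad 0<\theta_n\le\delta:=\min\big\{1,(q\lambda/\kappa_q)^{1/(q-1)}\big\},\tag{2}$$
and, starting from $x_1\in C$,
$$\begin{cases}\bar x_{n+1}=\beta_nx_n+(1-\beta_n)S_nx_n,\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)S_n\big(t_nx_n+(1-t_n)\bar x_{n+1}\big).\end{cases}\tag{3}$$
Here $f:C\to C$ is a contraction, and $\alpha_n,\beta_n,t_n\in(0,1)$ satisfy

- **(C1)** $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- **(C2)** $\liminf_n\beta_n(1-\beta_n)(1-t_n)>0$.

Their Theorem 3.1 further assumes that $E$ is uniformly convex, that $\sum_n|\theta_{n+1}-\theta_n|<\infty$, and that the *AKTT-condition* of [6] holds:
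$$\sum_n\sup_{x\in C}\|T_{n+1}x-T_nx\|<\infty\quad\text{and}\quad F(T)=\Omega,\ \text{ where }Tx:=\lim_nT_nx.\tag{4}$$
It asserts that $\{x_n\}$ converges strongly to a point $x^*\in\Omega$ with
$$\langle x^*-f(x^*),j_q(x^*-y)\rangle\le0,\qquad y\in\Omega,\tag{5}$$
and it describes $x^*$ through the sunny nonexpansive retraction onto $\Omega$.

This statement needs a correction. The proof in [5] uses the equality $F((1-\theta)I+\theta T)=F(T)$ for $\theta=\lim_n\theta_n$, which requires $\theta>0$. If $\theta=0$, the assertion can fail even on the real line (Example 5.1).

The argument in [5] first obtains $x^*$ as the limit of an implicit curve, by the viscosity form of Reich's theorem [7]. A second result transfers information from that curve to approximate fixed points. The proof then splits into two cases, which are handled by a recursion lemma [6, 8] and by Maingé's subsequence lemma [9]. The most economical earlier treatment of such schemes that we know is that of Aoyama and Toyoda [10], for strongly nonexpansive sequences. It rests on the same four ingredients [10, Lemmas 2.2, 2.3, 2.7 and 2.9], and it reaches viscosity schemes through a comparison argument of Suzuki [11].

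This suggests two questions.

**Question 1.** When $\lim_n\theta_n>0$, can convergence of (3) be proved directly, without the implicit curve and without cases?

**Question 2.** For which parameter sequences is the statement printed in [5] true?

We answer the first question affirmatively in Section 3 and settle the second in Section 4. Minimizing a generalized limit of distances is an old idea. It goes back to Reich [7] and Takahashi and Ueda [12], and Banach limits have often been applied to explicit iterates, notably by Shioji and Takahashi [13]. What we add is the choice of the generalized limit in Lemma 2.1. With this choice, one minimization produces $x^*$ and proves convergence to it.

## 2 Preliminaries

The space $E$ is *$q$-uniformly smooth* if its modulus of smoothness at $s$ is $O(s^q)$. We use the following standard facts about such spaces [14, 15]. The space $E$ is reflexive. The mapping $j_q$ is odd and is uniformly norm-continuous on bounded sets. Finally,
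$$\|x+y\|^q\le\|x\|^q+q\langle y,j_q(x)\rangle+\kappa_q\|y\|^q,\qquad x,y\in E,\tag{6}$$
and this is the inequality that defines $\kappa_q$.

A retraction $Q$ of $C$ onto a subset is *sunny* if $Q(Qu+s(u-Qu))=Qu$ whenever $u\in C$, $s\ge0$ and $Qu+s(u-Qu)\in C$.

We write $\lim_{\mathcal U}$ for the limit along a free ultrafilter $\mathcal U$ on $\mathbb N$. Every infinite subset of $\mathbb N$ belongs to such an ultrafilter. Hence a sequence converges to $x$ if it converges to $x$ along every $\mathcal U$.

A *generalized limit* is a linear functional $\mu$ on the bounded real sequences such that $\liminf b_n\le\mu(b_n)\le\limsup b_n$. In particular, $\mu$ preserves order. Shift invariance is not required.

The first lemma is a variant of the recursion lemma of [6, 8] in which no sign condition is imposed on the perturbation.

**Lemma 2.1.** *Let $c,\alpha_n\in(0,1)$ with $\sum_n\alpha_n=\infty$, and let $\mathcal U$ be a free ultrafilter. There is a generalized limit $\mu$ with the following property. If $\{a_n\}$ and $\{b_n\}$ are bounded and $a_{n+1}\le a_n+\alpha_nb_n$ for all large $n$, then*
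$$c\big(\lim\nolimits_{\mathcal U}a_n-\mu(a_n)\big)\le\mu(b_n).$$

*Proof.* For a bounded sequence $\{p_n\}$, put
$$\hat p_1=0,\qquad \hat p_{n+1}=(1-c\alpha_n)\hat p_n+c\alpha_np_n,\qquad \mu(p_n)=\lim\nolimits_{\mathcal U}\hat p_n.$$
Since $|\hat p_n|\le\sup_k|p_k|$, this defines a linear functional. Suppose that $\{a_n\}$ is bounded and $a_{n+1}\le(1-c\alpha_n)a_n+c\alpha_np_n$ for $n\ge m$. Then
$$a_n-\hat p_n\le|a_m-\hat p_m|\prod_{k=m}^{n-1}(1-c\alpha_k)\to0,$$
so $\lim_{\mathcal U}a_n\le\mu(p_n)$. Taking for $a_n$ any constant below $\liminf p_n$ gives $\liminf p_n\le\mu(p_n)$. The same holds for $-p_n$, so $\mu$ is a generalized limit. Taking $p_n=a_n+b_n/c$ gives the stated property. ∎

The second lemma is standard; for (ii), compare [7, 12].

**Lemma 2.2.** *Let $\mu$ be a generalized limit.*

(i) *Let $G$ be a bounded, uniformly continuous real function on a bounded subset $D$ of a normed space. If $v_n,w_n\in D$ and $\mu\|v_n-w_n\|^q=0$, then $\mu(G(v_n))=\mu(G(w_n))$.*

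(ii) *For every bounded sequence $\{x_n\}$ in $C$, there is $z\in C$ such that*
$$\mu\langle v-z,j_q(x_n-z)\rangle\le0,\qquad v\in C.\tag{7}$$

*Proof.* (i) For each $\varepsilon>0$, there is $K$ such that $|G(v)-G(w)|\le\varepsilon+K\|v-w\|^q$ on $D$. Apply $\mu$ and let $\varepsilon\to0$.

(ii) The function $\varphi(v)=\mu\|x_n-v\|^q$ is convex, continuous and coercive. Since $E$ is reflexive, $\varphi$ attains its minimum over $C$ at some $z$. For $v\in C$ and $0<s<1$, inequality (6) gives
$$0\le\varphi(z+s(v-z))-\varphi(z)\le-qs\,\mu\langle v-z,j_q(x_n-z)\rangle+\kappa_qs^q\|v-z\|^q.$$
Divide by $s$ and let $s\to0$. ∎

## 3 Main results

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real $q$-uniformly smooth Banach space, and let $f:C\to C$ be a $\rho$-contraction. Let $T_n:C\to C$ be $\lambda$-strict pseudo-contractions that converge pointwise to a mapping $T$ with $F(T)=\Omega:=\bigcap_nF(T_n)\ne\emptyset$. Define $\{x_n\}$ by (2) and (3), where $\alpha_n,\beta_n,t_n\in(0,1)$ satisfy* (C1), (C2) *and*

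- **(C3)** $\alpha_n/\theta_n\to0$.

*Then $\{x_n\}$ converges strongly to the unique solution $x^*\in\Omega$ of (5). Moreover, there is a sunny nonexpansive retraction $Q$ of $C$ onto $\Omega$, and $x^*=Q(f(x^*))$.*

*Proof.* Put $A_n=I-T_n$, $r_n=\|A_nx_n\|^q$ and $\gamma_n=(1-\beta_n)(1-t_n)$. Then (3) reads
$$w_n=x_n-\gamma_n\theta_nA_nx_n,\qquad u_n=S_nw_n,\qquad x_{n+1}=u_n+\alpha_n(f(x_n)-u_n).$$
By (C2), $\tau:=\inf_n\beta_n\gamma_n>0$, and $\tau\le\gamma_n\le1-\beta_n\le1-\tau$.

**Step 1: a one-step estimate.** As in [16], inequalities (1) and (6) give, for $x,y\in C$ and $s\ge0$,
$$\|(x-sA_nx)-(y-sA_ny)\|^q\le\|x-y\|^q-s(q\lambda-\kappa_qs^{q-1})\|A_nx-A_ny\|^q.$$
By (2), $\kappa_q\theta_n^{q-1}\le q\lambda$. The choice $s=\theta_n$ therefore shows that $S_n$ is nonexpansive, so
$$\|u_n-x_n\|\le\|w_n-x_n\|+\|S_nx_n-x_n\|\le2\theta_n\|A_nx_n\|.\tag{8}$$
For $y\in\Omega$, the choice $s=\gamma_n\theta_n$ gives
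$$\|u_n-y\|^q\le\|w_n-y\|^q\le\|x_n-y\|^q-d\theta_nr_n,\tag{9}$$
where $d=\tau q\lambda\big(1-(1-\tau)^{q-1}\big)>0$. In particular,
$$\|x_{n+1}-y\|\le\big(1-(1-\rho)\alpha_n\big)\|x_n-y\|+\alpha_n\|f(y)-y\|\le\max\Big\{\|x_n-y\|,\frac{\|f(y)-y\|}{1-\rho}\Big\}.$$
Thus $\{x_n\}$, $\{u_n\}$ and $\{f(x_n)\}$ are bounded. So is $\{r_n\}$, because $A_ny=0$ and, by (1), each $A_n$ has Lipschitz constant $L=\lambda^{-1/(q-1)}$. Now (6) and (9) yield
$$\|x_{n+1}-y\|^q\le\|x_n-y\|^q-d\theta_nr_n+\alpha_ng_n,\tag{10}$$
where $\{g_n\}$ is the bounded sequence
$$g_n=q\langle f(x_n)-u_n,j_q(u_n-y)\rangle+\kappa_q\alpha_n^{q-1}\|f(x_n)-u_n\|^q.$$

**Step 2: averaging.** Fix a free ultrafilter $\mathcal U$, and take $\mu$ from Lemma 2.1 with $c=1-\rho$. For each $K\ge0$, (C3) gives $d\theta_n\ge K\alpha_n$ for all large $n$. Applying the lemma to (10), we obtain
$$(1-\rho)\big(\lim\nolimits_{\mathcal U}\|x_n-y\|^q-\mu\|x_n-y\|^q\big)\le\mu(g_n)-K\mu(r_n).$$
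Since $K$ is arbitrary, $\mu(r_n)=0$. By (8), $\mu\|u_n-x_n\|^q=0$. Lemma 2.2(i), applied to the pairs $(x_n,u_n)$ and $(x_n,x_n)$, lets us replace $u_n$ by $x_n$ in the first term of $g_n$. The second term tends to $0$. Hence, taking $K=0$, we have for every $y\in\Omega$
$$(1-\rho)\big(\lim\nolimits_{\mathcal U}\|x_n-y\|^q-\mu\|x_n-y\|^q\big)\le q\,\mu\langle f(x_n)-x_n,j_q(x_n-y)\rangle.\tag{11}$$

**Step 3: the limit along $\mathcal U$.** Choose $z\in C$ satisfying (7), and put $e_n=A_nz-A_nx_n$. By (1),
$$\lambda\|e_n\|^q\le\langle e_n,j_q(z-x_n)\rangle.$$
Since $T_nz\to Tz$ and $\mu(r_n)=0$, we have $\mu\|e_n-(z-Tz)\|^q=0$. Apply Lemma 2.2(i) to the pairs $(e_n,x_n)$ and $(z-Tz,x_n)$, and then use (7) with $v=Tz\in C$. This gives
$$\lambda\|z-Tz\|^q\le\mu\langle Tz-z,j_q(x_n-z)\rangle\le0.$$
Thus $z\in\Omega$, and we may put $y=z$ in (11). Since $f$ is a $\rho$-contraction,
$$\langle f(x_n)-x_n,j_q(x_n-z)\rangle\le-(1-\rho)\|x_n-z\|^q+\langle f(z)-z,j_q(x_n-z)\rangle.$$
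So (11), together with (7) for $v=f(z)$, gives
$$\lim\nolimits_{\mathcal U}\|x_n-z\|^q+(q-1)\,\mu\|x_n-z\|^q\le0.$$
Both terms are nonnegative, so both vanish.

**Step 4: identification of the limit.** By Step 3 and Lemma 2.2(i), we may replace $x_n$ by $z$ throughout (11). The result is
$$0\le\langle f(z)-z,j_q(z-y)\rangle,\qquad y\in\Omega,$$
so $z$ solves (5). If $z'\in\Omega$ is another solution, adding the two inequalities gives $(1-\rho)\|z-z'\|^q\le0$. Thus (5) has exactly one solution $x^*$, and $x_n\to x^*$ along every free ultrafilter. Therefore $x_n\to x^*$.

Finally, apply what we have proved to the constant mapping $f\equiv u$, where $u\in C$. We obtain a unique point $Qu\in\Omega$ with
$$\langle Qu-u,j_q(Qu-y)\rangle\le0,\qquad y\in\Omega.\tag{12}$$
By uniqueness, $Q$ fixes $\Omega$ pointwise, $Q$ is sunny, and $x^*=Q(f(x^*))$. Adding the inequalities (12) for $u$ and $v$, with $y=Qv$ and $y=Qu$ respectively, gives $\|Qu-Qv\|^q\le\langle u-v,j_q(Qu-Qv)\rangle$. Hence $Q$ is nonexpansive. ∎

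As is well known, $Q$ is the only sunny nonexpansive retraction of $C$ onto $\Omega$. Indeed, any such retraction $P$ satisfies $\|Pu-y\|\le\|Pu-y+s(u-Pu)\|$ for $y\in\Omega$ and $0<s<1$. Using (6) and letting $s\to0$ shows that $Pu$ solves (12). Thus $x^*$ is the point denoted by $Q(f)$ in [5].

The theorem of [5], with its tacit assumption made explicit, is a special case.

**Corollary 3.2.** *Assume the hypotheses of* [5, Theorem 3.1], *as listed in Section 1, and suppose that $\lim_n\theta_n>0$. Then $\{x_n\}$ converges strongly to the solution $x^*=Q(f(x^*))\in\Omega$ of (5).*

*Proof.* Condition (4) gives $T_n\to T$ pointwise and $F(T)=\Omega$. Condition (C3) follows from (C1) and $\lim_n\theta_n>0$. ∎

## 4 Application to vanishing relaxation parameters

The same argument answers Question 2. Nothing in this section is needed for Section 3. Define
$$\sigma_1=0,\qquad\sigma_{n+1}=(1-\theta_n)\sigma_n+\alpha_n.$$

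**Theorem 4.1.** *Let $E\neq\{0\}$ be $q$-uniformly smooth and let $\lambda>0$. Let $0<\theta_n\le\delta$, and let $\alpha_n,\beta_n,t_n\in(0,1)$ satisfy* (C1) *and* (C2).

(i) *If $\sigma_n\to0$, then Theorem 3.1 holds without* (C3) *for all families $\{T_n\}$ that also satisfy (4).*

(ii) *If $\sigma_n\not\to0$, then there are a closed convex set $C\subset E$, a contraction $f$ of $C$, and a constant family of $\lambda$-strict pseudo-contractions of $C$ with $\Omega\neq\emptyset$, such that $\{x_n\}$ converges to no point of $\Omega$.*

*Consequently, for parameters allowed in* [5, Theorem 3.1], *its assertion holds for all admissible $C$, $f$, $\{T_n\}$ and $x_1$ if and only if $\sigma_n\to0$.*

*Proof.* (i) Condition (C3) was used only to show that $\mu(r_n)=0$, so it suffices to prove this equality. Fix $y\in\Omega$, and put
$$\varepsilon_n=\sup_{x\in C}\|T_{n+1}x-T_nx\|,\qquad h_n=\theta_nr_n+\alpha_n+\varepsilon_n.$$
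By (8),
$$\|A_{n+1}x_{n+1}-A_nx_n\|\le\varepsilon_n+2L\theta_n\|A_nx_n\|+L\alpha_n\|f(x_n)-u_n\|.$$
Convexity of $s\mapsto s^q$ then gives, for some constant $M$,
$$r_n-r_{n+1}\le q\|A_nx_n\|^{q-1}\|A_{n+1}x_{n+1}-A_nx_n\|\le Mh_n.$$
It follows that
$$\begin{aligned}\sigma_nr_n-\sigma_{n+1}r_{n+1}&=(\theta_n\sigma_n-\alpha_n)r_n+\sigma_{n+1}(r_n-r_{n+1})\\&\le-\alpha_nr_n+(\sigma_n+M\sigma_{n+1})h_n.\end{aligned}\tag{13}$$
Given $K\ge0$, set
$$a_n=\|x_n-y\|^q-K\sigma_nr_n+\sum_{k\ge n}\varepsilon_k.$$
For large $n$, we have $K(\sigma_n+M\sigma_{n+1})\le\min\{d,1\}$. For such $n$, (10) and (13) give
$$a_{n+1}\le a_n+\alpha_n(g_n+1-Kr_n).$$
Since $a_n-\|x_n-y\|^q\to0$, Lemma 2.1 yields
$$(1-\rho)\big(\lim\nolimits_{\mathcal U}\|x_n-y\|^q-\mu\|x_n-y\|^q\big)\le\mu(g_n)+1-K\mu(r_n).$$
As $K$ is arbitrary, $\mu(r_n)=0$.

(ii) Choose a unit vector $e$ and a number $\eta\in(0,\frac12]$ with $\lambda\eta^{q-1}\le1$. Let $C=\{se:0\le s\le1\}$, $f\equiv e$ and $T_nx=(1-\eta)x$. Then (1) and (4) hold, and $\Omega=\{0\}$. Writing $x_n=s_ne$, we have
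$$s_{n+1}=\alpha_n+(1-\alpha_n)(1-\eta\theta_n)(1-\eta\gamma_n\theta_n)s_n\ge(1-\theta_n)s_n+\alpha_n(1-s_n).$$
Suppose that $s_n\to0$, and choose $m\ge2$ with $s_n\le\frac12$ for $n\ge m$. Since $s_m>0$, there is $K\ge2$ with $\sigma_m\le Ks_m$. For $n\ge m$, we have $Ks_{n+1}\ge(1-\theta_n)Ks_n+\alpha_n$. By induction, $\sigma_n\le Ks_n$ for all $n\geq m$. Hence $\sigma_n\to0$, a contradiction. ∎

## 5 An example

The failure of the uncorrected statement can be checked by hand.

**Example 5.1.** Let $E=\mathbb R$, $C=[0,1]$, $T_n\equiv0$ and $f\equiv1$. Here $q=2$, and we may take $\kappa_2=\lambda=\delta=1$. Choose
$$\alpha_n=\theta_n=\frac1{n+1},\qquad\beta_n=t_n=\frac12,\qquad x_1=1.$$
Every printed hypothesis of [5, Theorem 3.1] holds, and $\Omega=\{0\}$. However, if $x_n\ge\frac13$, then Bernoulli's inequality gives
$$x_{n+1}=\alpha_n+(1-\alpha_n)^2\Big(1-\frac{\alpha_n}4\Big)x_n\ge\alpha_n+\frac{(1-\alpha_n)^3}3\ge\frac13.$$
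So $x_n\ge\frac13$ for all $n$, and $\{x_n\}$ does not converge to a point of $\Omega$.

## 6 Conclusion

We close by comparing the result with earlier work.

1. The corrected theorem of [5] follows from the basic facts on $q$-uniformly smooth spaces and the two short lemmas of Section 2. In contrast with [5] and [10], the proof needs neither Reich's theorem, nor the transfer lemma that accompanies it, nor Maingé's lemma. The existence of $x^*$ and of $Q$ is proved along the way.
2. Theorem 3.1 does not assume uniform convexity or $\sum_n|\theta_{n+1}-\theta_n|<\infty$. It replaces the summability in (4) by pointwise convergence, and it allows $\theta_n\to0$ provided that $\alpha_n/\theta_n\to0$.
3. Under the hypotheses printed in [5], convergence to $x^*$ for all admissible data is equivalent to $\sigma_n\to0$.
4. Step 3 depends on inequality (1). We therefore do not claim a new proof of the results of [10] for general strongly nonexpansive sequences.

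## References

1. Moudafi, A.: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46–55 (2000)
2. Xu, H.-K., Alghamdi, M.A., Shahzad, N.: The viscosity technique for the implicit midpoint rule of nonexpansive mappings in Hilbert spaces. Fixed Point Theory Appl. **2015**, 41 (2015)
3. Ke, Y., Ma, C.: The generalized viscosity implicit rules of nonexpansive mappings in Hilbert spaces. Fixed Point Theory Appl. **2015**, 190 (2015)
4. Marino, G., Scardamaglia, B., Zaccone, R.: A general viscosity explicit midpoint rule for quasi-nonexpansive mappings. J. Nonlinear Convex Anal. **18**, 137–148 (2017)
5. Khuangsatung, W., Sunthrayuth, P.: The generalized viscosity explicit rules for a family of strictly pseudo-contractive mappings in a $q$-uniformly smooth Banach space. J. Inequal. Appl. **2018** (2018)
6. Aoyama, K., Kimura, Y., Takahashi, W., Toyoda, M.: Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space. Nonlinear Anal. **67**, 2350–2360 (2007)
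7. Reich, S.: Strong convergence theorems for resolvents of accretive operators in Banach spaces. J. Math. Anal. Appl. **75**, 287–292 (1980)
8. Xu, H.-K.: Iterative algorithms for nonlinear operators. J. London Math. Soc. **66**, 240–256 (2002)
9. Maingé, P.-E.: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899–912 (2008)
10. Aoyama, K., Toyoda, M.: Approximation of common fixed points of strongly nonexpansive sequences in a Banach space. arXiv:1804.10757 (2018)
11. Suzuki, T.: Moudafi's viscosity approximations with Meir–Keeler contractions. J. Math. Anal. Appl. **325**, 342–352 (2007)
12. Takahashi, W., Ueda, Y.: On Reich's strong convergence theorems for resolvents of accretive operators. J. Math. Anal. Appl. **104**, 546–553 (1984)
13. Shioji, N., Takahashi, W.: Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces. Proc. Amer. Math. Soc. **125**, 3641–3645 (1997)
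14. Xu, H.-K.: Inequalities in Banach spaces with applications. Nonlinear Anal. **16**, 1127–1138 (1991)
15. Chidume, C.: Geometric Properties of Banach Spaces and Nonlinear Iterations. Springer (2009)
16. Zhang, H., Su, Y.: Convergence theorems for strict pseudo-contractions in $q$-uniformly smooth Banach spaces. Nonlinear Anal. **71**, 4572–4580 (2009)
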